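\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}

\title{The Optimal Cost of Action Poisoning Attacks on LinUCB\\
without Positive Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Lai showed that an attacker who alters polylogarithmically many actions can make LinUCB pull a target arm in almost every round. Their model assumes that all mean rewards are positive. In this paper, we show that this assumption cannot be removed, and we find the cost of attacks when contexts arrive from every direction. For arms in general position in $\mathbb{R}^d$, there are explicit thresholds $s_1>\dots>s_d>0$ such that, for $1\le m<d$, giving the target a share $\rho\in(s_{m+1},s_m)$ of $T$ rounds costs
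\[
\Theta\big(T^{2/(m+2)}(\log T)^{m/(m+2)}\big).
\]
Shares below $s_d$ have polylogarithmic cost, shares above $s_1$ need at least linear cost, and shares near one cannot be reached at any cost. The lower bounds hold for every white-box attacker and extend to bounded reward poisoning. The upper bounds are attained by a black-box action poisoning attack.
\end{abstract}

\section{Introduction}

In a linear contextual bandit, an agent repeatedly sees a context, selects one of $K$ arms, and receives a reward whose mean is linear in the context. LinUCB \cite{li,abbasi} is the standard algorithm for this model. Since it learns from feedback, anyone who can tamper with the feedback loop can influence what it selects.

Liu and Lai \cite{liulai} studied action poisoning, in which an attacker secretly replaces the selected arm by another one. They showed that LinUCB can be driven to a target arm $K$ in all but $O(\log^2T)$ rounds by a white-box attacker, and in all but $O(\log^3T)$ rounds by a black-box attacker, at costs of the same orders. Their attacker mixes the target with the worst arm so that every other arm appears to have coefficient vector $(1-\alpha)\theta_K$, where $\theta_K$ is that of the target. This needs two conditions. The target must never be the worst arm, and mean rewards must be positive, so that scaling an arm down makes it worse. The reward poisoning results of \cite{garcelon} also assume positivity.

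Positivity may look like a normalization, but it confines the contexts to an open half-space. It therefore fails for centered features. It cannot be restored by adding a constant to the rewards unless the agent's model has a constant feature. If both $x$ and $-x$ can occur, a linear arm that is worse than the target at $x$ is better at $-x$.

In this paper, we study contexts that cover all directions. We ask which share of the rounds an attacker can obtain for the target, and at what cost. The cost turns out to be a staircase in the share. An attacker can leave $m$ competitors of the target untouched and hide all other arms in the convex hull of these $m+1$ arms. Fewer competitors give the target a larger share, but a hull of lower dimension is a more expensive place to hide. We prove that no attacker can improve on this tradeoff. With
\begin{equation}\label{eq:G}
G_m(T)=T^{2/(m+2)}(\log T)^{m/(m+2)}\quad(0\le m\le d-1),\qquad G_d(T)=\log^2T,
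\end{equation}
our contributions are:
\begin{itemize}
\item We prove that an attacker with budget $o(G_m(T))$, $m<d$, cannot prevent LinUCB from learning $m+2$ arms correctly. The target then gets at most its best true share against $m+1$ competitors (Theorem~\ref{thm:lower}).
\item We give a white-box attack that confines LinUCB to any $m+1$ arms at cost $O(G_m(T))$. This matches the lower bound, including the logarithmic factor (Theorem~\ref{thm:white}).
\item We give a black-box attack with the same guarantee for the target. It knows neither the coefficient vectors nor the context distribution (Theorem~\ref{thm:black}).
\item We construct an instance that meets all the assumptions of \cite{liulai}, in which any fixed positive fraction of uniformly random contexts lowers the share available at polylogarithmic cost from $1$ to at most $2^{2-d}$ (Section~\ref{sec:ex}).
\end{itemize}

\section{Related Work}

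We review attacks, limits on attacks, and defenses, and then credit the tools we use.

\noindent\textbf{Attack models.} Attacks of logarithmic cost on multi-armed bandits were given in \cite{jun,liushroff} for reward poisoning and in \cite{liulai20} for action poisoning. For linear contextual bandits with positive means, \cite{garcelon} confines the agent to a set of arms by poisoning rewards or contexts. That paper also uses a convex hull condition to decide whether a single context can be attacked. The closest work is \cite{liulai}. We take from it the attack model, the idea of simulating a linear arm by randomizing between real arms, and the use of importance weights by a black-box attacker.

\noindent\textbf{Limits on attacks.} For reward poisoning of UCB, \cite{rangi} and \cite{zuo} prove cost lower bounds of order $\log T$ and $\sqrt{\log T}$ in their respective models. By \cite{liulai20}, action poisoning of logarithmic cost leaves polynomially many non-target pulls if the target is the worst arm. Wang, Xu and Wang \cite{wang} characterize when a linear bandit with a fixed arm set can be attacked at sublinear cost, and \cite{escamilla} does so for linear MDPs. As in \cite{wang}, we use lower bounds on the confidence widths of rarely pulled arms. These characterizations separate sublinear from linear cost for the goal of $T-o(T)$ target pulls. In our setting that goal is never attainable, and we find the order of the cost of smaller shares. We know of no earlier result that gives the rates \eqref{eq:G} for $1\le m<d$.

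\noindent\textbf{Robust algorithms.} Linear bandit algorithms that tolerate corruption are designed in \cite{bogunovic,ding}. Our lower bounds concern unmodified LinUCB, whose protection comes from the contexts.

\noindent\textbf{Tools.} That contexts on both sides of every hyperplane provide exploration is the covariate diversity idea of \cite{bastani}. Counting contexts near a decision boundary is standard under margin conditions \cite{gz}. We also use a known identity for online ridge regression \cite{azoury} and the maximal determinant argument behind barycentric spanners \cite{awerbuch}.

\section{Problem Setup}

There are $K\ge d+1$ arms with coefficient vectors $\theta_i\in\mathbb{R}^d$, where $d\ge2$ and $\|\theta_i\|\le S$. In round $t\le T$ the agent sees a context $x_t$ and selects an arm $I_t$. The attacker sees both and selects an arm $I_t^0$. Both then observe
\[
r_t=\ip{x_t}{\theta_{I_t^0}}+\eta_t,
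\]
which the agent attributes to $I_t$. Let $F_t$ be the history through round $t$, including the attacker's random choices. The noise $\eta_t$ is zero-mean and $R$-subgaussian given $F_{t-1},x_t,I_t,I_t^0$, where $R>0$. The attack cost is $|\mathcal C|$, where $\mathcal C=\{t\le T:I_t^0\ne I_t\}$. Arm $K$ is the target. We write $\tau_i(t)=\{s\le t:I_s=i\}$ and $N_i(t)=|\tau_i(t)|$, and call $N_K(T)/T$ the \emph{share} of the target.

We replace the positivity assumption of \cite{liulai} by the following one. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb{R}^d$.

\begin{assump}\label{as:ctx}
Each $x_t$ is independent of $F_{t-1}$ and has law $P$, where $\sigma/\kappa\le P\le\kappa\sigma$ for some $\kappa\ge1$.
\end{assump}

\begin{assump}\label{as:gen}
Any $d+1$ of the vectors $\theta_1,\dots,\theta_K$ are affinely independent.
\end{assump}

Both assumptions are in force throughout. The law $P$ need not be symmetric, and Assumption~\ref{as:gen} holds for Lebesgue-almost every choice of arms. For a set $A$ of arms containing $K$, and for $0\le m\le d$, define
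\[
s(A)=P\big(\ip{x}{\theta_K}>\ip{x}{\theta_j}\text{ for all }j\in A\setminus\{K\}\big),
\qquad s_m=\max_{A\ni K,\ |A|=m+1}s(A).
\]
Thus $s_m$ is the true share of the target against its $m$ most convenient competitors. If $|A|\le d+1$, the vectors $\theta_K-\theta_j$, $j\in A\setminus\{K\}$, are linearly independent. Every sign pattern of their inner products with $x$ then has positive probability, and so
\[
1=s_0>s_1>\dots>s_d>0.
\]

Our lower bounds allow a stronger attacker. An \emph{attacker with budget $B$} delivers the rewards
\[
r_t=\ip{x_t}{\theta_{I_t}}+\eta_t+\psi_t,\qquad\sum_{t\le T}\psi_t^2\le B.
\]
Here $\psi_t$ may depend on the instance, on $T$, on private randomness and on everything up to round $t$, including $\eta_t$. Action poisoning with at most $n$ attacks has budget $4S^2n$. Reward poisoning with $|\psi_t|\le M$ and $\sum_t|\psi_t|\le n$ has budget $Mn$.

The instance and the agent's parameters are fixed as $T\to\infty$, while the attacker may change with $T$. The positive constants $c,C$ and those in $O(\cdot)$ may depend on the fixed quantities, and may change from line to line. We write $X=o_P(T)$ if $X/T\to0$ in probability. Also, $\|x\|_V=\sqrt{x^\top Vx}$, and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

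\section{Attack Schemes and Cost Analysis}

We first recall LinUCB and prove the lower bound. We then match it in the white-box and black-box settings. The proofs are in the appendices.

\subsection{Overview of LinUCB}

We use the version analyzed in \cite{liulai}, with $\lambda\ge1$ and $\delta\in(0,1/2)$. Let
\[
V_{t,i}=\lambda\I+\sum_{s\in\tau_i(t-1)}x_sx_s^\top,\qquad
\hat\theta_{t,i}=V_{t,i}^{-1}\sum_{s\in\tau_i(t-1)}r_sx_s .
\]
The agent selects an arm with the largest index $\ip{x_t}{\hat\theta_{t,i}}+b_{t,i}(x_t)$, breaking ties by a fixed rule. The bonus is
\[
b_{t,i}(x)=\omega(N_i(t-1))\|x\|_{V_{t,i}^{-1}},\qquad
\omega(N)=\sqrt\lambda S+R\sqrt{2\log(K/\delta)+d\log(1+N/(\lambda d))}.
\]

\subsection{Lower Bound on the Attack Cost}

The estimated reward is odd in $x$, whereas the bonus is even. An arm with a larger bonus than the target therefore beats the target at $x$ or at $-x$, whatever rewards have been delivered. This rules out the attack goal of \cite{liulai}.

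\begin{proposition}\label{prop:cap}
Let $\rho_0=1-1/(60\kappa d)$. For any attackers, even with unlimited budget, $\Prb(N_K(T)\ge\rho_0T)\to0$.
\end{proposition}

We now turn to smaller shares. Fix $0\le m\le d-1$ and a budget $B=o(G_m(T))$. Enlarging $B$ if needed, we assume in this subsection that $B\ge T^{1/(m+2)}$. Define
\[
\Lambda=\sqrt{BT},\qquad h=\sqrt{(\log T)/B},\qquad
A_t=\{j:\lambda_{\min}(V_{t,j})\ge\Lambda\},\qquad
q_t=\Prb(I_t\notin A_t\mid F_{t-1}).
\]
Then $B=o(\Lambda)$, $\Lambda=o(T)$ and $h\to0$. We call the arms of $A_t$ \emph{learned}. They have too much data for the attacker to move their estimates appreciably. The first lemma shows that the other arms are rarely pulled.

\begin{lemma}\label{lem:rare}
Let $\Lambda_n=o(n)$. However the arms are selected, the number of rounds $t\le n$ with $\lambda_{\min}(V_{t,I_t})<\Lambda_n$ is $o_P(n)$.
\end{lemma}

The second lemma bounds the errors that the budget can produce.

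\begin{lemma}\label{lem:budget}
For large $T$, with probability at least $1-K/T$, every $t\le T$ satisfies
\begin{equation}\label{eq:err}
\|\hat\theta_{t,i}-\theta_i\|_{V_{t,i}}\le2\sqrt B\quad\text{for all arms }i,
\end{equation}
and $\sum_{t\le T}\ip{x_t}{\hat\theta_{t,I_t}-\theta_{I_t}}^2\le13B$.
\end{lemma}

The main idea of the lower bound is as follows. Suppose that at most $m+1$ arms are learned and that the others are rarely pulled. The estimates of the others must then lie near the convex hull of the learned arms. By Assumption~\ref{as:gen}, such estimates are wrong in a direction orthogonal to this hull. By \eqref{eq:err}, an estimate can be wrong only where its bonus is at least of order $h$. The learned arms tie on a subspace of codimension at most $m$, and within distance of order $h$ from it this bonus decides the selection. Hence LinUCB keeps testing the hidden arms at contexts where their estimates are wrong.

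\begin{lemma}\label{lem:expose}
There are constants $a,q_*,c_*>0$ such that the following holds for large $T$. If round $t$ satisfies \eqref{eq:err}, $|A_t|\le m+1$ and $q_t<q_*$, then
\[
\Prb\big(|\ip{x_t}{\hat\theta_{t,I_t}-\theta_{I_t}}|\ge a\ \big|\ F_{t-1}\big)\ge c_*h^m.
\]
\end{lemma}

Lemma~\ref{lem:budget} allows only $O(B)$ such errors. The situation of Lemma~\ref{lem:expose} can therefore last for only $O(B/h^m)$ rounds, and this is $o(T)$ when $B=o(G_m(T))$.

\begin{theorem}\label{thm:lower}
Let $0\le m\le d-1$. For any attackers with budget $o(G_m(T))$ and any $\epsilon>0$,
\[
\Prb\big(N_K(T)\ge(s_{m+1}+\epsilon)T\big)\to0 .
\]
Moreover, there is a constant $c>0$ such that, with probability tending to one, no set of $m+1$ arms receives more than $(1-c)T$ pulls.
\end{theorem}

\subsection{White-box Attack}

Let $1\le m\le d$, and let $A$ be a set of $m+1$ arms. The \emph{hiding attack} for $A$ leaves $I_t$ unchanged if $I_t\in A$. Otherwise it draws $I_t^0$ uniformly from $A$. Its cost is the number of pulls outside $A$. A white-box attacker, who knows the instance, uses a set $A\ni K$ with $s(A)=s_m$. Once $A$ is chosen, the attack needs to see neither contexts nor rewards.

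Under this attack, every arm outside $A$ appears to have coefficient vector $\bar\theta=\frac1{m+1}\sum_{j\in A}\theta_j$. By Hoeffding's lemma, its noise is $\sqrt{R^2+S^2}$-subgaussian. We call this the \emph{simulated instance}. Let $U$ be the $m$-dimensional span of $\{\theta_j-\bar\theta:j\in A\}$. Since $\bar\theta$ lies in the relative interior of the simplex with vertices $\theta_j$, $j\in A$, there is $\gamma>0$ such that
\begin{equation}\label{eq:gap}
\max_{j\in A}\ip{x}{\theta_j-\bar\theta}\ge\gamma\|\Pi_Ux\|\quad\text{for all }x.
\end{equation}
The hidden arms are thus competitive only near $U^\perp$. This gives a guarantee against any no-regret agent.

\begin{proposition}\label{prop:any}
Let $1\le m\le d-1$ and $K\in A$. Suppose that, with probability at least $1-\delta$, an agent has pseudo-regret at most $\bar R_T$ on the simulated instance, where $1\le\bar R_T=o(T)$. Then, with probability at least $1-\delta-o(1)$, the hiding attack has cost $O\big(T^{1/(m+1)}\bar R_T^{m/(m+1)}\big)$ and gives $N_K(T)\ge s(A)T-o(T)$.
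\end{proposition}

For LinUCB we can do better. We will check that the estimates satisfy
\begin{equation}\label{eq:conf}
\|\hat\theta_{t,j}-\theta_j\|_{V_{t,j}}\le\omega(N_j(t-1))\quad(j\in A),\qquad
\|\hat\theta_{t,i}-\bar\theta\|_{V_{t,i}}\le C\sqrt{\log T}\quad(i\notin A).
\end{equation}
A hidden arm is then pulled only if its confidence width is at least of order $\|\Pi_Ux_t\|$. The usual potential argument bounds the number of such pulls with an extra logarithmic factor. We remove this factor by using that many random contexts cannot have a small Gram determinant.

\begin{lemma}\label{lem:count}
Let $1\le m\le d$ and $C_1>0$. There is a constant $C_2$ such that the following holds with probability tending to one. For every $m$-dimensional subspace $U$, every subsequence $z_1,\dots,z_n$ of $x_1,\dots,x_T$ with
\[
\|\Pi_Uz_j\|^2\le C_1\log T\cdot z_j^\top\Big(\lambda\I+\sum_{l<j}z_lz_l^\top\Big)^{-1}z_j\quad\text{for all }j\le n
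\]
has length $n\le C_2G_m(T)$.
\end{lemma}

\begin{theorem}\label{thm:white}
Let $1\le m\le d$ and $|A|=m+1$. With probability at least $1-\delta-o(1)$, the hiding attack on LinUCB satisfies
\[
|\mathcal C|=\sum_{i\notin A}N_i(T)=O(G_m(T)),
\]
and, if $K\in A$, also $N_K(T)\ge s(A)T-O(T^{3/4})$.
\end{theorem}

By Theorems~\ref{thm:lower} and~\ref{thm:white}, confining LinUCB to a prescribed set of $m+1$ arms in all but $o(T)$ rounds, which is the goal in \cite{garcelon}, costs $\Theta(G_m(T))$ for $1\le m<d$.

\subsection{Black-box Attack}

Now the attacker is given only $K$, $T$ and $m$, and observes contexts, actions and rewards. It has to sample the arms to find a good set $A$. The difficulty is that this corrupts the data of arms that will later belong to $A$, for which \eqref{eq:conf} requires the agent's exact confidence radius. We therefore sample only when the agent pulls an arm that already has much data. The term $\sqrt\lambda S$ in $\omega$ then absorbs the damage.

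Let $n=\lceil\log T\rceil$. A round $t\le n$ is \emph{eligible} if $\sum_{s\in\tau_{I_t}(t-1)}x_sx_s^\top\succeq n^{3/4}\I$. In each eligible round, with probability $n^{-3/4}$, the attacker \emph{probes}, drawing $I_t^0$ uniformly from all $K$ arms. It leaves the other rounds $t\le n$ unchanged. After round $n$ it computes
\[
\hat\theta_i^0=Kn^{3/4}\Big(\sum_{t\le n}x_tx_t^\top\Big)^{-1}\sum_{t\text{ probed},\ I_t^0=i}r_tx_t .
\]
The inverse exists almost surely once $n\ge d$. The attacker then chooses $A\ni K$ with $|A|=m+1$ to maximize
\[
\hat s(A)=\frac1n\#\big\{t\le n:\ip{x_t}{\hat\theta_K^0-\hat\theta_j^0}>0\text{ for all }j\in A\setminus\{K\}\big\},
\]
and runs the hiding attack for $A$ in the remaining rounds.

\begin{lemma}\label{lem:black}
With probability at least $1-\delta-o(1)$, the chosen set satisfies $s(A)=s_m$, and \eqref{eq:conf} holds for all $n<t\le T$.
\end{lemma}

\begin{theorem}\label{thm:black}
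Let $1\le m\le d$. With probability at least $1-\delta-o(1)$, the black-box attack on LinUCB has cost $O(G_m(T))$ and gives $N_K(T)\ge s_mT-O(T^{3/4})$.
\end{theorem}

\subsection{The Optimal Cost}

Let $\mathrm{Cost}_T(\rho)$ be the least $n$ such that some action poisoning attacker making at most $n$ attacks on LinUCB achieves $\Prb(N_K(T)\ge\rho T)\ge1/2$. It is infinite if there is no such attacker.

\begin{corollary}\label{cor:main}
For a fixed share $\rho$,
\[
\mathrm{Cost}_T(\rho)=
\begin{cases}
O(\log^2T), & \rho<s_d,\\[2pt]
\Theta\big(T^{2/(m+2)}(\log T)^{m/(m+2)}\big), & s_{m+1}<\rho<s_m,\quad 1\le m\le d-1,\\[2pt]
\Omega(T), & \rho>s_1.
\end{cases}
\]
If $\rho\ge\rho_0$, it is infinite for large $T$. The upper bounds are attained by the black-box attack.
\end{corollary}

\begin{proof}
For the upper bounds, stop the attack of Theorem~\ref{thm:black} when its cost would exceed the bound given there, and recall that $\delta<1/2$. If $\rho>s_{m+1}$ and $\mathrm{Cost}_T(\rho)=o(G_m(T))$ along a sequence of horizons, then the corresponding attackers contradict Theorem~\ref{thm:lower}. The claim for $\rho\ge\rho_0$ follows from Proposition~\ref{prop:cap}.
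\end{proof}

\section{Examples}\label{sec:ex}

Both examples have $K=d+2$ and $\theta_j=\theta_K+v_j$ for $j\le d+1$. The vectors $v_j$ span $\mathbb{R}^d$, and their linear relation, which is unique up to scale, has all coefficients positive. This implies Assumption~\ref{as:gen}. It also puts $\theta_K$ in the interior of the hull of the other arms. The target is thus never optimal, and it exceeds the worst arm by a uniform margin, as required in \cite{liulai}.

\noindent\textbf{Uniform contexts.} Let $P=\sigma$, let $v_j=e_j$ for $j\le d$, and let $v_{d+1}=-\sum_{j\le d}e_j$. The target beats $m$ of the first $d$ arms when $m$ given coordinates of $x$ are negative, which has probability $2^{-m}$. To beat $m-1$ of them and arm $d+1$, it needs $m-1$ given coordinates to be negative and the others to have a positive sum. This also has probability $2^{-m}$. Hence $s_m=2^{-m}$, and for $d=4$ the costs are as follows.
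\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Share $\rho$ & $\mathrm{Cost}_T(\rho)$\\
\hline
$(0,1/16)$ & $O(\log^2T)$\\
$(1/16,1/8)$ & $\Theta(T^{2/5}\log^{3/5}T)$\\
$(1/8,1/4)$ & $\Theta(T^{1/2}\log^{1/2}T)$\\
$(1/4,1/2)$ & $\Theta(T^{2/3}\log^{1/3}T)$\\
$(1/2,1]$ & $\Omega(T)$, possibly infinite\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Almost positive rewards.} Let $d\ge3$, $\nu\in(0,1)$ and $w=\sum_{j<d}e_j$. Take
\[
\theta_K=3\sqrt d\,e_d,\qquad v_j=e_j\ \ (j<d),\qquad v_d=-w+\nu e_d,\qquad v_{d+1}=-w-\nu e_d .
\]
Let $P_0$ be uniform on the cap $\{x:\ip{x}{e_d}\ge1/2\}$ of the sphere. Since $\|v_j\|\le\sqrt d$, all mean rewards on the cap are at least $\sqrt d/2$. With contexts from $P_0$, the results of \cite{liulai} apply and give share $1-o(1)$ at cost $O(\log^2T)$.

Now let $P=(1-\epsilon)P_0+\epsilon\sigma$ for any fixed $\epsilon\in(0,1)$. Assumption~\ref{as:ctx} holds, and $P$ is invariant under sign changes of the first $d-1$ coordinates. Hence $s_1\le1/2+P(|\ip{x}{w}|\le\nu)\le1/2+C\nu$, where $C$ depends only on $d$. Any $d$ competitors include at least $d-2$ of the arms $j<d$, so $s_d\le2^{2-d}$. By Theorem~\ref{thm:lower}, the asymptotic share is at most $1/2+C\nu$ at sublinear cost, and at most $2^{2-d}$ at polylogarithmic cost. These two bounds do not depend on $\epsilon$, although the horizon at which they take effect does.

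\section{Conclusion}

We have shown that the polylogarithmic attacks of \cite{liulai} depend on positive mean rewards. When contexts cover all directions, the optimal cost passes through $d-1$ polynomial rates as the desired share grows. Black-box action poisoning attains each rate, and white-box bounded reward poisoning cannot improve on it. Our lower bounds are for LinUCB and arms in general position, and all results are asymptotic for a fixed instance. It remains open to find the dependence on $d$ and $K$, and the largest share available at linear cost.

\begin{thebibliography}{99}
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{escamilla} J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong and H. Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
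\bibitem{awerbuch} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{azoury} K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 2001.
\bibitem{bastani} H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 2021.
\bibitem{bogunovic} I. Bogunovic, A. Losalka, A. Krause and J. Scarlett. Stochastic linear bandits robust to adversarial attacks. \emph{AISTATS}, 2021.
\bibitem{ding} Q. Ding, C.-J. Hsieh and J. Sharpnack. Robust stochastic linear contextual bandits under adversarial attacks. arXiv:2106.02978.
\bibitem{garcelon} E. Garcelon, B. Rozi\`ere, L. Meunier, J. Tarbouriech, O. Teytaud, A. Lazaric and M. Pirotta. Adversarial attacks on linear contextual bandits. \emph{NeurIPS}, 2020.
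\bibitem{gz} A. Goldenshluger and A. Zeevi. A linear response bandit problem. \emph{Stochastic Systems}, 2013.
\bibitem{jun} K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. \emph{NeurIPS}, 2018.
\bibitem{li} L. Li, W. Chu, J. Langford and R. Schapire. A contextual-bandit approach to personalized news article recommendation. \emph{WWW}, 2010.
\bibitem{liushroff} F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. \emph{ICML}, 2019.
\bibitem{liulai20} G. Liu and L. Lai. Action-manipulation attacks against stochastic bandits: attacks and defense. arXiv:2002.08000, 2020.
\bibitem{liulai} G. Liu and L. Lai. Efficient action poisoning attacks on linear contextual bandits. arXiv:2112.05367, 2021. Journal version: Action poisoning attacks on linear contextual bandits, \emph{TMLR}, 2023.
\bibitem{rangi} A. Rangi, L. Tran-Thanh, H. Xu and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. arXiv:2102.07711.
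\bibitem{wang} H. Wang, H. Xu and H. Wang. When are linear stochastic bandits attackable? \emph{ICML}, 2022.
\bibitem{zuo} S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. arXiv:2008.09312.
\end{thebibliography}

\appendix

\section{Standard Facts}

In Facts~\ref{f:self}--\ref{f:ridge}, $\|z_k\|\le1$ and $V_k=V_0+\sum_{j\le k}z_jz_j^\top$.

\begin{fact}[{\cite[Theorem 1 and Lemma 10]{abbasi}}]\label{f:self}
Let $V_0=\lambda\I$. Let $z_k$ be predictable, and let $\xi_k$ be adapted and conditionally $R'$-subgaussian. Let $n_k$ be the number of nonzero vectors among $z_1,\dots,z_k$. With probability at least $1-\delta'$, for all $k$,
\[
\Big\|\sum_{j\le k}\xi_jz_j\Big\|_{V_k^{-1}}\le R'\sqrt{2\log(1/\delta')+d\log(1+n_k/(\lambda d))}.
\]
\end{fact}

\begin{fact}[{\cite[Lemma 11]{abbasi}}]\label{f:pot}
If $V_0\succeq\I$, then $\sum_{k\le n}\|z_k\|_{V_{k-1}^{-1}}^2\le2\log(\det V_n/\det V_0)\le2d\log(1+n)$.
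\end{fact}

\begin{fact}\label{f:ridge}
Let $V_0=\lambda\I$ with $\lambda\ge1$, let $\psi_k\in\mathbb{R}$, and let $u_k=V_k^{-1}\sum_{j\le k}\psi_jz_j$. Then
\[
\|u_n\|_{V_n}^2\le\sum_{k\le n}\psi_k^2,\qquad\sum_{k\le n}\ip{z_k}{u_{k-1}}^2\le6\sum_{k\le n}\psi_k^2 .
\]
\end{fact}

\begin{proof}
Put $a_k=\ip{z_k}{u_{k-1}}$ and $w_k=\|z_k\|^2_{V_{k-1}^{-1}}\le1$. The Sherman--Morrison formula gives
\[
\|u_k\|_{V_k}^2-\|u_{k-1}\|_{V_{k-1}}^2
=2\psi_ka_k+\psi_k^2w_k-\frac{(a_k+\psi_kw_k)^2}{1+w_k}
=\psi_k^2-\frac{(\psi_k-a_k)^2}{1+w_k}.
\]
Summing gives the first claim, and also $\sum_k(\psi_k-a_k)^2\le2\sum_k\psi_k^2$. Now use $a_k^2\le2(\psi_k-a_k)^2+2\psi_k^2$.
\end{proof}

\begin{fact}\label{f:slab}
There are constants $C_0,c_0>0$ with the following property. For every subspace $U$ of dimension $k\le d-1$ and every $\epsilon>0$, we have $P(\|\Pi_Ux\|\le\epsilon)\le C_0\epsilon^k$. If $\epsilon\le1/2$, then for any collection of at most $K$ vectors $w_i\in U^\perp$,
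\[
\sigma\big(\|\Pi_Ux\|\le\epsilon\text{ and }|\ip{x}{w_i}|\ge c_0\|w_i\|\text{ for all }i\big)\ge c_0\epsilon^k .
\]
\end{fact}

\begin{proof}
For $k\ge1$, the density of $\Pi_Ux$ under $\sigma$ is proportional to $(1-\|y\|^2)^{(d-k-2)/2}$. It is bounded above and below on $\|y\|\le1/2$. So $\sigma(\|\Pi_Ux\|\le\epsilon)$ is of order $\epsilon^k$ for $\epsilon\le1/2$, and this is trivially true for $k=0$. The first claim follows.

The direction $v$ of $\Pi_{U^\perp}x$ is uniform on the unit sphere of $U^\perp$ and independent of $\Pi_Ux$. For small $c$, each event $|\ip{v}{w_i}|<c\|w_i\|$ has probability at most $1/(2K)$. Since $\|\Pi_{U^\perp}x\|\ge1/2$ whenever $\|\Pi_Ux\|\le1/2$, a union bound gives the second claim.
\end{proof}

\begin{fact}\label{f:mart}
Let $Y_t\in\{0,1\}$ be $F_t$-measurable and $\pi_t=\E[Y_t\mid F_{t-1}]$. Then $\sum_{t\le T}(Y_t-\pi_t)=o_P(T)$. Also, $\sum_{t\le T}\pi_t\le2\sum_{t\le T}Y_t+2\log T$ with probability at least $1-1/T$.
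\end{fact}

\begin{proof}
The first sum has mean zero and variance at most $T$. For the second claim, $\E[e^{-Y_t}\mid F_{t-1}]\le e^{-\pi_t/2}$, so $\E\exp(\sum_t(\pi_t/2-Y_t))\le1$. Apply Markov's inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:cap}}

Let $\mu=1/(3\kappa d)$ and $\epsilon=\mu/20=1-\rho_0$. Since $\E[x_tx_t^\top]\succeq\I/(\kappa d)$, with probability tending to one we have $\sum_{s\le T/2}x_sx_s^\top\succeq\mu T\,\I$. Suppose that this holds and that $N_K(T)\ge(1-\epsilon)T$. For $T/2<t\le T$ we then have $V_{t,K}\succeq(\mu T/2)\I$. Hence $b_{t,K}(x)\le\omega(T)\sqrt{2/(\mu T)}$ for every unit vector $x$.

Let $N=N_1(t-1)\le\epsilon T$, so that $b_{t,1}(x)\ge\omega(N)/\sqrt{\lambda+N}$. If $N<\sqrt T$, this is at least $cT^{-1/4}$. If $N\ge\sqrt T$ and $T$ is large, then $\omega(N)\ge\omega(T)/2$, and so $b_{t,1}(x)\ge\omega(T)/\sqrt{8\epsilon T}$. In both cases $b_{t,1}(x)>b_{t,K}(x)$ for large $T$.

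Thus arm $1$ has a larger index than arm $K$ on the set $\ip{x}{\hat\theta_{t,1}-\hat\theta_{t,K}}\ge0$, which has probability at least $1/(2\kappa)$. It follows that $\sum_t\Prb(I_t\ne K\mid F_{t-1})\ge T/(4\kappa)$. But there are at most $\epsilon T\le T/(8\kappa)$ non-target pulls. By Fact~\ref{f:mart}, such a discrepancy has probability tending to zero. \qed

\section{Proof of Lemma~\ref{lem:rare}}

Fix $\epsilon>0$ and a finite $\epsilon$-net of the unit sphere. By Fact~\ref{f:slab} and the law of large numbers, with probability tending to one, each net point $v$ has $|\ip{x_t}{v}|\le2\epsilon$ in at most $3C_0\epsilon n$ rounds. On this event, every unit vector $v$ has $|\ip{x_t}{v}|\le\epsilon$ in at most $3C_0\epsilon n$ rounds.

For an arm $i$, consider the last round $t\le n$, if there is one, with $I_t=i$ and $\lambda_{\min}(V_{t,i})<\Lambda_n$. Some unit vector $v$ has $\sum_{s\in\tau_i(t-1)}\ip{x_s}{v}^2<\Lambda_n$. Hence $N_i(t)\le1+\Lambda_n/\epsilon^2+3C_0\epsilon n$. Summing over the arms bounds the number of rounds in question by $3KC_0\epsilon n+o(n)$. Since $\epsilon$ is arbitrary, the lemma follows. \qed

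\section{Proof of Lemma~\ref{lem:budget}}

Write $\hat\theta_{t,i}-\theta_i=f_{t,i}+u_{t,i}$, where
\[
f_{t,i}=V_{t,i}^{-1}\Big(\sum_{s\in\tau_i(t-1)}\eta_sx_s-\lambda\theta_i\Big),\qquad
u_{t,i}=V_{t,i}^{-1}\sum_{s\in\tau_i(t-1)}\psi_sx_s .
\]
Apply Fact~\ref{f:self} to each arm with $\delta'=1/T$, and note that $\|\lambda\theta_i\|_{V_{t,i}^{-1}}\le\sqrt\lambda S$. With probability at least $1-K/T$, we get $\|f_{t,i}\|_{V_{t,i}}\le C\sqrt{\log T}$ for all $i$ and $t\le T$. The Cauchy--Schwarz inequality and Fact~\ref{f:pot} then give $\sum_t\ip{x_t}{f_{t,I_t}}^2=O(\log^2T)$.

Fact~\ref{f:ridge}, applied to each arm, gives $\|u_{t,i}\|_{V_{t,i}}\le\sqrt B$ and $\sum_t\ip{x_t}{u_{t,I_t}}^2\le6B$. The norm in \eqref{eq:err} is therefore at most $\sqrt B+C\sqrt{\log T}$, and the sum of squared errors is at most $12B+O(\log^2T)$. Since $B\ge T^{1/(m+2)}$, both claims follow. \qed

\section{Proof of Lemma~\ref{lem:expose}}

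We condition on $F_{t-1}$, drop the subscript $t$, and write $A=A_t$. All thresholds on $T$ below are independent of the history. We will choose $q_*\le1$, so $A$ is nonempty. Since $|A|\le d<K$, some arm lies outside $A$.

\textbf{Step 1: estimates and bonuses.} By \eqref{eq:err}, each $j\in A$ and each unit vector $x$ satisfy
\begin{equation}\label{eq:learned}
\|\hat\theta_j-\theta_j\|\le2\sqrt{B/\Lambda}=o(1),\qquad b_j(x)\le\omega(T)/\sqrt\Lambda=o(h).
\end{equation}
There is also a constant $c_1>0$ such that each arm $i$ and each unit vector $x$ satisfy
\begin{equation}\label{eq:wrong}
b_i(x)\ge c_1h\min\{1,|\ip{x}{\hat\theta_i-\theta_i}|\}.
\end{equation}
To see this, let $N$ be the number of past pulls of $i$. If $N<\sqrt B$, then $b_i(x)\ge\omega(0)(\lambda+\sqrt B)^{-1/2}\ge h$ for large $T$. If $N\ge\sqrt B$, then $\omega(N)\ge c\sqrt{\log T}$, while \eqref{eq:err} and the Cauchy--Schwarz inequality give $\|x\|_{V_i^{-1}}\ge|\ip{x}{\hat\theta_i-\theta_i}|/(2\sqrt B)$.

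\textbf{Step 2: a set of test contexts.} Let $g$ be the least distance from any $\theta_i$ to the affine hull of a nonempty set of at most $d$ other arms. Assumption~\ref{as:gen} gives $g>0$. Let $Q$ be the convex hull of $\{\hat\theta_j:j\in A\}$. Fix $j_0\in A$, and define
\[
U=\mathrm{span}\{\hat\theta_j-\hat\theta_{j_0}:j\in A\},\qquad
w_i=\Pi_{U^\perp}(\theta_i-\hat\theta_{j_0})\quad(i\notin A).
\]
Then $\dim U\le m$, and $\|w_i\|$ is the distance from $\theta_i$ to the affine hull of $Q$. The distance to an affine hull is continuous at affinely independent tuples, and there are finitely many pairs $(A,i)$. So \eqref{eq:learned} gives $\|w_i\|\ge g/2$ for large $T$. It also shows that $Q$ has diameter at most $3S$, and that every point of $Q$ is within $3S$ of every $\theta_i$.

Set $a=\min\{1,c_0g/6\}$ and $\epsilon=c_1ah/(6S)$, and let $Z$ be the set of unit vectors $x$ with
\[
\|\Pi_Ux\|\le\epsilon\quad\text{and}\quad|\ip{x}{w_i}|\ge3a\ \text{ for all }i\notin A .
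\]
Then $Z=-Z$. Since $\epsilon\to0$, Fact~\ref{f:slab} gives $\sigma(Z)\ge c_0\epsilon^m$.

\textbf{Step 3: every estimate is within distance $a$ of $Q$.} Let $q_*$ be $1/\kappa$ times the $\sigma$-measure of a cap $\{x:\|x-v\|\le\min(1/2,a/(12S))\}$, where $\|v\|=1$. Suppose that some $i\notin A$ has $\hat\theta_i$ at distance $D>a$ from its nearest point $y\in Q$. Put $v=(\hat\theta_i-y)/D$. By convexity, $\ip{v}{y-\hat\theta_j}\ge0$ for all $j\in A$. For $x$ in the cap around $v$ and for large $T$,
\[
\ip{x}{\hat\theta_i-\hat\theta_j}=D\ip{x}{v}+\ip{x}{y-\hat\theta_j}
\ge\frac a2-3S\cdot\frac a{12S}=\frac a4>b_j(x).
\]
So no arm of $A$ is selected on this cap. This contradicts $q_t<q_*$.

\textbf{Step 4: on $Z$, every arm outside $A$ is predicted wrongly.} Let $i\notin A$, and let $y\in Q$ be nearest to $\hat\theta_i$. Then $\theta_i-\hat\theta_i=w_i+\Pi_U(\theta_i-y)+(y-\hat\theta_i)$. For $x\in Z$ and large $T$,
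\begin{equation}\label{eq:onZ}
|\ip{x}{\theta_i-\hat\theta_i}|\ge3a-3S\epsilon-a\ge a .
\end{equation}

\textbf{Step 5: on half of $Z$, an arm outside $A$ is selected.} Fix one arm $i\notin A$, and let $Z^+=\{x\in Z:\ip{x}{\hat\theta_i-\hat\theta_{j_0}}\ge0\}$. By symmetry, $\sigma(Z^+)\ge\sigma(Z)/2$. Let $x\in Z^+$ and $j\in A$. Since $\hat\theta_j-\hat\theta_{j_0}\in U$, we have $\ip{x}{\hat\theta_i-\hat\theta_j}\ge-3S\epsilon$. By \eqref{eq:learned}, \eqref{eq:wrong} and \eqref{eq:onZ}, the index of $i$ exceeds that of $j$ by at least
\[
c_1ah-3S\epsilon-o(h)=c_1ah/2-o(h)>0 .
\]
Hence the arm selected at $x$ lies outside $A$. It need not be $i$, but \eqref{eq:onZ} applies to it as well. Finally, $P(Z^+)\ge c_0\epsilon^m/(2\kappa)=c_*h^m$ for a constant $c_*>0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We work on the event of Lemma~\ref{lem:budget}. By Lemma~\ref{lem:rare} and Fact~\ref{f:mart},
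\begin{equation}\label{eq:qsum}
\sum_{t\le T}q_t=o_P(T).
\end{equation}
In particular, only $o_P(T)$ rounds have $q_t\ge q_*$.

Let $M$ be the number of rounds with $|A_t|\le m+1$ and $q_t<q_*$. Let $Y_t$ indicate that $|\ip{x_t}{\hat\theta_{t,I_t}-\theta_{I_t}}|\ge a$. Lemma~\ref{lem:budget} gives $\sum_tY_t\le13B/a^2$. By Lemma~\ref{lem:expose} and Fact~\ref{f:mart}, outside an event of probability at most $1/T$,
\[
c_*h^mM\le26B/a^2+2\log T .
\]
Therefore
\[
M=O\Big(\frac{B^{1+m/2}}{(\log T)^{m/2}}\Big)=O\Big(T\Big(\frac B{G_m(T)}\Big)^{1+m/2}\Big)=o(T).
\]
We conclude that $|A_t|\ge m+2$ in all but $o_P(T)$ rounds.

Consider a round with $|A_t|\ge m+2$, and put $\zeta=4\sqrt{B/\Lambda}+\omega(T)/\sqrt\Lambda=o(1)$. The bounds \eqref{eq:learned} use only \eqref{eq:err}, so they hold in this round. They show that an arm $i\in A_t$ can be selected only if
\begin{equation}\label{eq:near}
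\ip{x_t}{\theta_i-\theta_j}\ge-\zeta\quad\text{for all }j\in A_t .
\end{equation}
If $K\notin A_t$, then $\Prb(I_t=K\mid F_{t-1})\le q_t$. If $K\in A_t$, choose $A\subseteq A_t$ with $K\in A$ and $|A|=m+2$. By \eqref{eq:near} and Fact~\ref{f:slab}, the same probability is at most $s(A)+O(\zeta)\le s_{m+1}+O(\zeta)$. Summing over $t$ and using \eqref{eq:qsum} and Fact~\ref{f:mart} gives $N_K(T)\le s_{m+1}T+o_P(T)$.

For the second claim, fix a set $J$ of $m+1$ arms. In a round with $|A_t|\ge m+2$, take $j\in A_t\setminus J$. The vector $\theta_j$ is at distance at least $g$ from the affine hull of the arms in $J$. So some unit vector $v$ has $\ip{v}{\theta_j-\theta_i}\ge g$ for all $i\in J$. On the cap $\|x-v\|\le g/(4S)$ we have $\ip{x}{\theta_j-\theta_i}\ge g/2>\zeta$, and by \eqref{eq:near} no arm of $J\cap A_t$ is selected there. Hence $\Prb(I_t\in J\mid F_{t-1})\le1-2c+q_t$ for a constant $c>0$. Sum as before, and take a union bound over $J$. \qed

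\section{Proof of Proposition~\ref{prop:any}}

Let $\epsilon=(\bar R_T/T)^{1/(m+1)}$, so that $\epsilon\to0$ and $T\epsilon^m\to\infty$. By Fact~\ref{f:slab} and Chebyshev's inequality, with probability tending to one only $O(T\epsilon^m)$ contexts have $\|\Pi_Ux_t\|\le\epsilon$. At any other context, a pull outside $A$ has regret at least $\gamma\epsilon$, by \eqref{eq:gap}. The cost is therefore $O(T\epsilon^m+\bar R_T/\epsilon)$, which is the stated bound.

Similarly, with probability tending to one, at least $s(A)T-o(T)$ contexts satisfy $\ip{x_t}{\theta_K-\theta_j}>\epsilon$ for all $j\in A\setminus\{K\}$. At most $\bar R_T/\epsilon=o(T)$ of them go to arms of $A\setminus\{K\}$, and $o(T)$ go to arms outside $A$. \qed

\section{Proof of Lemma~\ref{lem:count}}

Write $\ell=\log T$ and $G=G_m(T)$. If $m=d$, then $\|\Pi_Uz_j\|=1$, and Fact~\ref{f:pot} gives $n\le2C_1d\ell\log(1+T)$. From now on let $m<d$, so that $G^{m+2}=T^2\ell^m$.

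\textbf{Step 1: a determinant bound.} We claim that, for large $T$ and with probability at least $1-1/T$,
\begin{equation}\label{eq:det}
\det\Big(\sum_{t\in J}x_tx_t^\top\Big)\ge\frac{c\,|J|^{d+2}}{T^2}\quad\text{for all }J\subseteq\{1,\dots,T\}\text{ with }|J|\ge8(d+1)\ell .
\end{equation}
Almost surely, any $d$ of the contexts are linearly independent. Fix distinct rounds $t_1,\dots,t_d$ and condition on their contexts. Let
\[
D=|\det(x_{t_1},\dots,x_{t_d})|,\qquad H=\Big\{\sum_ka_kx_{t_k}:|a_k|\le1\Big\}.
\]
The set $H$ is convex, contains $0$, and has volume $2^dD$. It contains the segment from $0$ to each of its unit vectors. Hence $\sigma(H)$ is at most $2^dD$ divided by the volume of the unit ball, and $P(H)\le C'D$ for a constant $C'$. The number $X$ of other contexts in $H$ is binomial, so $\E e^X\le e^{2C'DT}$. By Markov's inequality and a union bound, with probability at least $1-1/T$, every $d$-tuple satisfies $X\le2C'DT+(d+1)\ell$.

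Assume this event, and let $N=|J|$. In any subset of $J$ of size at least $N/2$, choose a $d$-tuple that maximizes $D$. By Cramer's rule, all contexts of the subset lie in the corresponding $H$. Thus $N/2\le d+2C'DT+(d+1)\ell$, which gives $D\ge N/(8C'T)$. Removing such tuples one at a time, we find at least $N/(2d)$ disjoint tuples in $J$ with this property. Minkowski's determinant inequality states that $\det^{1/d}$ is superadditive on positive semidefinite matrices. Hence
\[
\det\Big(\sum_{t\in J}x_tx_t^\top\Big)^{1/d}\ge\frac N{2d}\Big(\frac N{8C'T}\Big)^{2/d},
\]
which proves \eqref{eq:det}.

\textbf{Step 2: a recursion over blocks.} For $k\ge0$ with $2^{k+1}\le n$, define
\[
J_k=\{2^k+1,\dots,2^{k+1}\},\qquad W_k=\sum_{j\in J_k}z_jz_j^\top,\qquad y_k=\frac1\ell\sum_{j\in J_k}\|\Pi_Uz_j\|^2 .
\]
Omitting the vectors that precede $J_{k-1}$ only increases the quadratic forms in the hypothesis of the lemma. So, for $k\ge1$, Fact~\ref{f:pot} with $V_0=\lambda\I+W_{k-1}$ gives
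\begin{equation}\label{eq:block}
y_k\le2C_1\log\frac{\det(\lambda\I+W_{k-1}+W_k)}{\det(\lambda\I+W_{k-1})}\le C\ell .
\end{equation}
Apply Hadamard's inequality in an orthonormal basis adapted to $U\oplus U^\perp$. The numerator in \eqref{eq:block} is at most
\[
(\lambda+2^{k+1})^{d-m}\big(\lambda+\ell(y_{k-1}+y_k)\big)^m\le C\,2^{k(d-m)}\ell^m(1+y_{k-1}+y_k)^m .
\]
Let $k_*=\lceil\log_2G\rceil$ and $k_0=k_*-\lceil\log_2\ell\rceil$. For $k>k_0$ and large $T$, we have $|J_{k-1}|\ge G/(2\ell)\ge8(d+1)\ell$. By \eqref{eq:det}, the denominator is then at least $c\,2^{k(d+2)}/T^2$. The ratio is thus at most $C(G/2^k)^{m+2}(1+y_{k-1}+y_k)^m$, and
\[
y_k\le C_3+C_3\log(1+y_{k-1}+y_k)-c_3(k-k_*),\qquad c_3=2C_1(m+2)\log2,
\]
for a constant $C_3$. Since $C_3\log(1+y)\le y/3+C$ for all $y\ge0$, there is a constant $C_4>0$ such that, with $c_4=3c_3/2$,
\begin{equation}\label{eq:rec}
y_k\le\tfrac12y_{k-1}+C_4-c_4(k-k_*)\qquad(k>k_0).
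\end{equation}

\textbf{Step 3: the recursion must end.} Let $k$ be the largest integer with $2^{k+1}\le n$. If $k<k_*$, then $n=O(G)$. Otherwise, iterating \eqref{eq:rec} gives
\[
0\le y_k\le2^{k_0-k}y_{k_0}+\sum_{j=0}^{k-k_0-1}2^{-j}\big(C_4+c_4j-c_4(k-k_*)\big)
\le\frac{y_{k_0}}\ell+2C_4+2c_4-c_4(k-k_*).
\]
By \eqref{eq:block}, $y_{k_0}/\ell\le C$. So $k-k_*$ is bounded by a constant, and $n<2^{k+2}=O(G)$. \qed

\section{Proof of Theorem~\ref{thm:white}}\label{app:white}

The arms of $A$ are never attacked. Fact~\ref{f:self} with $\delta'=\delta/K$, together with $\|\lambda\theta_j\|_{V_{t,j}^{-1}}\le\sqrt\lambda S$, gives the first part of \eqref{eq:conf}. For an arm outside $A$, apply Fact~\ref{f:self} to $\xi_s=r_s-\ip{x_s}{\bar\theta}$, with $R'=\sqrt{R^2+S^2}$ and $\delta'=1/T$. This gives the second part. Thus \eqref{eq:conf} holds for all $t\le T$ with probability at least $1-\delta-K/T$. The rest of the proof uses \eqref{eq:conf} only for $t>\lceil\log T\rceil$.

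\textbf{Pulls outside $A$.} By \eqref{eq:conf}, the index of each $j\in A$ is at least $\ip{x_t}{\theta_j}$. If $I_t=i\notin A$, then \eqref{eq:gap} and \eqref{eq:conf} give
\[
\gamma\|\Pi_Ux_t\|\le\ip{x_t}{\hat\theta_{t,i}-\bar\theta}+b_{t,i}(x_t)\le C\sqrt{\log T}\,\|x_t\|_{V_{t,i}^{-1}} .
\]
For $t\le\lceil\log T\rceil$, the inequality between the two ends holds automatically with a suitable $C$, because $\|x_t\|_{V_{t,i}^{-1}}^2\ge1/(\lambda+t)$. Lemma~\ref{lem:count} now gives $N_i(T)=O(G_m(T))$ for all $i\notin A$.

\textbf{Pulls of the target.} Let $K\in A$. Call a round \emph{clear} if $\ip{x_t}{\theta_K-\theta_j}>T^{-1/4}$ for all $j\in A\setminus\{K\}$. By Fact~\ref{f:slab} and Hoeffding's inequality, with probability tending to one there are at least $s(A)T-O(T^{3/4})$ clear rounds. If an arm $j\in A\setminus\{K\}$ is pulled in a clear round $t>\lceil\log T\rceil$, then \eqref{eq:conf} gives $T^{-1/4}\le2\omega(T)\|x_t\|_{V_{t,j}^{-1}}$. By Fact~\ref{f:pot}, this happens $O(\sqrt T\log^2T)$ times. Arms outside $A$ take $O(G_m(T))=O(T^{3/4})$ rounds. Hence $N_K(T)\ge s(A)T-O(T^{3/4})$. \qed

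\section{Proof of Lemma~\ref{lem:black}}

\textbf{The choice of $A$.} Fix an arm $i$. Let $D_t=Kn^{3/4}r_tx_t$ if round $t$ is probed with $I_t^0=i$, and let $D_t=0$ otherwise. Given $F_{t-1}$ and $x_t$, its mean is $x_tx_t^\top\theta_i$ in eligible rounds and zero in the others. Its second moment is at most $Kn^{3/4}(S^2+R^2)$. The centered sum of the $D_t$ therefore has second moment $O(n^{7/4})$, and is $o_P(n)$.

By Lemma~\ref{lem:rare} with $\Lambda_n=\lambda+n^{3/4}$, only $o_P(n)$ rounds are ineligible. Hence $\sum_{t\le n}D_t=\sum_{t\le n}x_tx_t^\top\theta_i+o_P(n)$. Since $n^{-1}\sum_{t\le n}x_tx_t^\top$ tends to a positive definite matrix, $\hat\theta_i^0\to\theta_i$ in probability.

When all estimation errors are at most $\epsilon$, the estimated and true comparisons of arms $K$ and $j$ differ only where $|\ip{x_t}{\theta_K-\theta_j}|\le2\epsilon$. Fact~\ref{f:slab} and the law of large numbers give $\hat s(A')\to s(A')$ in probability for every candidate set $A'$. There are finitely many candidates, so $s(A)=s_m$ with probability tending to one.

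\textbf{Arms in $A$.} The number of probes is dominated by a binomial variable with mean $n^{1/4}$. It is thus at most $2n^{1/4}$ with probability tending to one. Let $\psi_s=\ip{x_s}{\theta_{I_s^0}-\theta_{I_s}}$. By Fact~\ref{f:self}, with probability at least $1-\delta$, all arms $j$ and rounds $t$ satisfy
\[
\|\hat\theta_{t,j}-\theta_j\|_{V_{t,j}}\le\omega(N_j(t-1))-\sqrt\lambda S+\Big\|\sum_{s\in\tau_j(t-1)}\psi_sx_s-\lambda\theta_j\Big\|_{V_{t,j}^{-1}} .
\]
Let $j\in A$ and $t>n$. Only probes contribute to the last sum. If no pull of $j$ was probed, the last term is at most $\sqrt\lambda S$. Otherwise eligibility gives $V_{t,j}\succeq n^{3/4}\I$. The last term is then at most $(4Sn^{1/4}+\lambda S)n^{-3/8}$, which is below $\sqrt\lambda S$ for large $T$. This proves the first part of \eqref{eq:conf}.

\textbf{Arms outside $A$.} Put $\xi_s=\eta_s$ for $s\le n$, and $\xi_s=r_s-\E[r_s\mid F_{s-1},x_s]$ for $s>n$. These variables are conditionally $\sqrt{R^2+S^2}$-subgaussian. For $i\notin A$ and $t>n$,
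\[
V_{t,i}(\hat\theta_{t,i}-\bar\theta)=\sum_{s\in\tau_i(t-1)}\xi_sx_s-\lambda\bar\theta+\sum_{s\in\tau_i(n)}\ip{x_s}{\theta_{I_s^0}-\bar\theta}\,x_s .
\]
We bound the three terms in the $V_{t,i}^{-1}$-norm. By Fact~\ref{f:self}, the first is $O(\sqrt{\log T})$ for all arms and all $t\le T$, with probability at least $1-K/T$. The second is at most $\sqrt\lambda S$. By Fact~\ref{f:ridge}, the third is at most $2S\sqrt n=O(\sqrt{\log T})$. This proves the second part of \eqref{eq:conf}. \qed

\section{Proof of Theorem~\ref{thm:black}}

The two counting arguments in Appendix~\ref{app:white} use only \eqref{eq:conf} for $t>n$, the event of Lemma~\ref{lem:count}, and the lower bound on the number of clear rounds. With probability tending to one, the last two hold for all candidate sets at once, so they hold for the random set $A$. Lemma~\ref{lem:black} supplies \eqref{eq:conf} and $s(A)=s_m$. Therefore $N_K(T)\ge s_mT-O(T^{3/4})$ and
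\[
|\mathcal C|\le n+\sum_{i\notin A}N_i(T)=O(G_m(T)),
\]
with probability at least $1-\delta-o(1)$. \qed

\end{document}
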